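# A Sharp Threshold for Linear Backpropagation and Gaussian Equivalence in Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear backpropagation (LinBP) ignores the activation derivatives in the backward pass, and its adversarial examples transfer better than those of backpropagation (BP). It rests on the hypothesis that separately trained networks have only a linear part in common. We determine when this is true for deep networks of finite width, in the Bayesian teacher-student framework with all layers learned. Let $d$ be the input dimension, $n$ the width and $N$ the number of samples. For model training, we prove at every fixed depth that the posterior predictive law is within $O(N/(nd)+1/n+1/N)$ in relative entropy of that of a Gaussian process. Thus no training method beats kernel regression while $N\ll nd$, and we show that this threshold is sharp. The deep Gaussian equivalence principle was previously established for $N\asymp n\asymp d$. For adversarial attack on centered ReLU networks with $L$ hidden layers and $n=O(d)$, we prove that one LinBP step is the optimal transfer attack when $d\ll N\ll nd$, and that it beats BP by the factor $2^{L/2}$. When $N\gg nd$, BP is optimal and beats LinBP by the same factor.

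## 1 Introduction

An adversarial example computed on one deep neural network (DNN) often fools another that was trained for the same task. Goodfellow *et al.* [1] attributed this to the linear behavior of DNNs. Guo *et al.* [2] turned the hypothesis into an algorithm, LinBP, and observed a large gain in transferability. Li *et al.* [3] began its theoretical study. They compared the expected updates of LinBP and BP for a white-box attack on a two-layer Gaussian network, and for training a single neuron. The question behind these works remains: what does a deep network learn from its data, and when is that only a linear function?

The same question has been asked in learning theory. Cui *et al.* [4] conjectured that learning a deep random teacher is equivalent to learning a noisy linear one when $N$, $n$ and $d$ are proportional. Camilli *et al.* [5] proved this *deep Gaussian equivalence principle* in the proportional regime. Such a network has on the order of $d^2$ weights, so this leaves a wide range of sample sizes in which the nonlinear part might be learned.

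In this paper we locate the threshold at $N\asymp nd$, the number of weights in the first layer. Below it, the best possible training method is asymptotically no better than kernel regression. This holds at any fixed depth and any ratio of width to dimension, for a class of activations that includes ReLU. Above it, kernel regression is strictly suboptimal. For centered activations and $n=O(d)$, the part that can be learned below the threshold is exactly the linear function computed by LinBP. From this we obtain the exact transfer performance of LinBP and BP on both sides of the threshold.

Section 2 introduces the model, the attacks and LinBP. Section 3 states the results for adversarial attack and for model training, and discusses their scope. Section 4 concludes. All proofs are in the appendices.

## 2 Background and Preliminary Knowledge

### 2.1 Model Training

We consider networks with $L$ hidden layers of widths $n_1,\dots,n_L\in[n,\Lambda n]$:
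$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\frac{\varphi(z_l)}{\sqrt{n_l}},\qquad f(x)=a\cdot h_L. \tag{1}$$
Under the *prior*, the entries of $\theta=(W_1,\dots,W_L,a)$ are independent $N(0,1)$ variables.

The activation $\varphi$ is Lipschitz and not affine, and $\varphi'$ has bounded variation. For $Z\sim N(0,1)$ we assume $\mathbb E\varphi(Z)^2=1$ and $\alpha:=\mathbb E\varphi'(Z)>0$. After scaling, this covers ReLU, leaky ReLU, tanh, GELU and SiLU. We call $\varphi$ *centered* if $\mathbb E\varphi(Z)=0$. For standard Gaussians $Z,Z'$ with correlation $q$, put
$$\rho=\alpha^2,\qquad \chi=\mathbb E\varphi'(Z)^2,\qquad \kappa(q)=\mathbb E\varphi(Z)\varphi(Z').$$
Then $\kappa'(q)=\mathbb E\varphi'(Z)\varphi'(Z')$. Let $\kappa_l$ be the $l$-fold iterate of $\kappa$, and write $\kappa_L(q)=\sum_k c_kq^k$, where $c_k\ge0$. This is the covariance of the infinite-width Gaussian process [6], [7].

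A teacher $f$ is drawn from the prior. The training set $D_N$ consists of i.i.d. unit inputs $x_i$ with labels
$$y_i=f(x_i)+\sigma\xi_i,\qquad i=1,\dots,N, \tag{2}$$
where $\sigma>0$ is fixed and the $\xi_i$ are independent $N(0,1)$ variables. Inputs are uniform on $S^{d-1}$ unless stated otherwise.

The best predictor is $\bar f_N=\mathbb E[f\mid D_N]$. Its risk at a fresh input, $R_N=\mathbb E(f(x)-\bar f_N(x))^2$, is a lower bound for every training method. We compare it with kernel ridge regression,
$$\hat f_N(x)=\sum_{i}\kappa_L(x\cdot x_i)\,[(K+\sigma^2I)^{-1}y]_i,\qquad K_{ij}=\kappa_L(x_i\cdot x_j).$$
The risk of $\hat f_N$ is $R_N+\mathcal E_N$, where $\mathcal E_N=\mathbb E(\hat f_N(x)-\bar f_N(x))^2$.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the $L^2$ norm under the uniform law on the sphere. The projection onto spherical harmonics of degree $k$ is $\Pi_k$. Constants $C$ depend only on $L,\varphi,\Lambda,\sigma$ and, where it appears, $k$. Limits are taken as $n,d\to\infty$, and $A\ll B$ means $A/B\to0$.

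### 2.2 Black-box Adversarial Attack

A *trained network* is a sample from the posterior law of $\theta$ given $D_N$. This is the equilibrium of Langevin training of all layers, with squared loss and weight decay. The source $f_s$ and the target $f_t$ are two such samples, independent given $D_N$.

The adversary knows $D_N$, the weights of the source, and a fresh input $x$. It chooses a perturbation $\delta$ to increase $f_t(x+\delta)-f_t(x)$. Decreasing the output is symmetric. We use the budgets
$$|\delta|\le\epsilon/\sqrt d\qquad\text{or}\qquad\|\delta\|_\infty\le\epsilon/d, \tag{3}$$
which is the scale at which the sign of the output can be changed. A *step along* $g$ is the maximizer of $g\cdot\delta$ within the budget. In the $\ell_\infty$ case this is FGSM [1], and repeating such steps with projection gives PGD [8].

### 2.3 Linear Backpropagation

With $W_{L+1}=a^T$ and $b_{L+1}=1$, BP computes
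$$u_l=W_{l+1}^Tb_{l+1},\qquad b_l=\frac{\varphi'(z_l)\odot u_l}{\sqrt{n_l}},\qquad \nabla f(x)=W_1^Tb_1. \tag{4}$$
We take $\varphi'$ right-continuous. Then (4) is defined everywhere and equals the true gradient almost everywhere. We call $\varphi'(z_l)$ the *mask* of layer $l$.

LinBP replaces every mask by a constant. We use the constant $\alpha$ rather than $1$, which does not change the direction. The resulting vectors are $\tilde u_l,\tilde b_l$, and the LinBP gradient is
$$v=W_1^T\tilde b_1=\frac{\alpha^L}{\sqrt{n_1\cdots n_L}}\,W_1^T\cdots W_L^Ta. \tag{5}$$

## 3 Theoretical Analyses

White-box attacks on random networks are known to succeed [9]–[12], because such networks are locally close to linear. That does not say which part of the gradient two trained networks share. Transfer has been proved for linear classifiers and two-layer networks on structured data [13], [14], but those results do not compare backward passes.

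Our analyses fix the upper layers $\mathcal U=(W_2,\dots,W_L,a)$ and use only the randomness of $W_1$. The gradient of $f(x)$ in $W_1$ is $b_1x^T$. The inner product of two such gradients is therefore $(x\cdot x')(b_1\cdot b_1')$. The first factor is typically of order $d^{-1/2}$, and the next lemma shows that the second fluctuates by $n^{-1/2}$. Together they produce the threshold $nd$.

**Lemma 1.** *Let the coordinate pairs of $z_1,z_1'\in\mathbb R^{n_1}$ be i.i.d. standard Gaussian pairs with correlation $q\in(-1,1)$, independent of $\mathcal U$. Run (1) and (4) from $z_1$ and from $z_1'$. Then*
$$\mathbb E\big(b_1\cdot b_1'-\kappa_L'(q)\big)^2\le\frac{C}{n(1-|q|)}.$$
*Each of the differences*
$$h_L\cdot h_L'-\kappa_L(q),\quad |h_L|^2-1,\quad |b_1|^2-\chi^L,\quad b_1\cdot\tilde b_1-\rho^L,\quad |\tilde b_1|^2-\rho^L$$
*has second moment at most $C/n$. For $q=0$, we also have $|\mathbb E\,h_L\cdot h_L'-c_0|\le C/n$.*

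Estimates of this kind are familiar from the neural tangent kernel [15]. Appendix A proves the form we need.

### 3.1 Theoretical Analyses for Adversarial Attack

We first bound what any limited amount of information can reveal about a network. Here $I(\theta;U)$ denotes mutual information.

**Theorem 1.** *Let $\theta$ follow the prior and let $U$ be any random variable. For every $k\ge0$,*
$$\mathbb E\big\|\Pi_{>k}\,\mathbb E[f\mid U]\big\|^2\le C\sqrt{\frac{I(\theta;U)}{\min(nd,\,d^{k+1})}}.$$

The variable $U$ may be a training set, a substitute model or a compressed copy of the network. The proof combines the rotation argument of Maurey and Pisier [16] with an information bound on conditional means, of the kind used in [17]. The case $k=1$ leads to our result on transfer.

**Theorem 2.** *Let $\varphi$ be centered, let $n\le\Lambda d$, and fix $\epsilon>0$. Let $x$ be a fresh input and let $|\delta|\le\epsilon/\sqrt d$. The following hold with errors tending to zero in probability.*

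*(a) If $\theta$ follows the prior, $I(\theta;U)\ll nd$, and $\delta$ is any function of $(U,x)$, then*
$$f(x+\delta)-f(x)=v\cdot\delta+o(1).$$

*(b) If $d\ll N\ll nd$, then every attack satisfies $f_t(x+\delta)-f_t(x)=v_s\cdot\delta+o(1)$, where $v_s$ is the LinBP gradient of the source.*

*(c) If $N\gg nd$, then every attack satisfies $f_t(x+\delta)-f_t(x)=\nabla f_s(x)\cdot\delta+o(1)$.*

*Consequently the change in the target's output has the following limits, in units of $\epsilon$ for the $\ell_2$ budget and of $\epsilon\sqrt{2/\pi}$ for the $\ell_\infty$ budget.*

| Samples | LinBP step | BP step | Best attack |
|---|---|---|---|
| $d\ll N\ll nd$ | $\rho^{L/2}$ | $\rho^L\chi^{-L/2}$ | $\rho^{L/2}$ |
| $N\gg nd$ | $\rho^{L/2}$ | $\chi^{L/2}$ | $\chi^{L/2}$ |

*PGD with BP, started at $x$ and run for a bounded number of steps each within the budget, does no better than one BP step.*

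Part (a) is a precise form of the linearity hypothesis. The target is far from linear, since its nonlinear part has variance $1-\rho^L$. It nevertheless responds like the linear function $v\cdot x$ to any adversary that knows $o(1)$ bits per weight.

For centered ReLU, $\chi/\rho=2$. This loss of one half per layer is also behind shattered gradients [18]. So when $N\gg d$ and the weights far outnumber the samples, BP needs a budget $2^{L/2}$ times larger than LinBP for the same effect on the target. When the samples far outnumber the weights, the roles are exchanged.

### 3.2 Theoretical Analyses for Model Training

In this subsection $\varphi$ need not be centered, and $n/d$ is unrestricted. Let $p$ be the density of the labels (2) given the inputs, and let $p_G$ be the density of $N(0,K+\sigma^2I)$. The conditional law $p(\cdot\mid D_N,x)$ of a new label is the posterior predictive law of the finite network. Its Gaussian process counterpart $p_G(\cdot\mid D_N,x)$ has mean $\hat f_N(x)$.

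**Theorem 3.** *For arbitrary unit vectors $x_1,\dots,x_N$,*
$$\mathbb E\Big|\nabla\log\frac{p}{p_G}(y)\Big|^2\le C\Big(1+\frac1n\sum_{i,j}(x_i\cdot x_j)^2\Big). \tag{6}$$
*Suppose that the inputs are i.i.d. from any law on the sphere, and put $d_*=1/\mathbb E(x_1\cdot x_2)^2$. Then*
$$\mathcal E_N+\mathbb E\,\mathrm{KL}\big(p(\cdot\mid D_N,x)\,\big\|\,p_G(\cdot\mid D_N,x)\big)\le C\Big(\frac{N}{nd_*}+\frac1n+\frac1{N+1}\Big). \tag{7}$$

For uniform inputs $d_*=d$. Summing (7) by the chain rule gives $\mathbb E\,\mathrm{KL}(p\|p_G)=o(N)$ whenever $1\ll N\ll nd_*$. By data processing, the same holds for class labels $\mathrm{sign}(y_i)$.

The closest result is that of Camilli *et al.* [5], for Gaussian inputs and $N\asymp n\asymp d$. For such widths, (7) extends the equivalence to all $N\ll d^2$. It also covers networks much narrower or much wider than their input, and general input laws. Quantitative central limit theorems for networks, such as [19], keep the inputs or the input domain fixed as $n$ grows, whereas here $N$ may far exceed $n$. The proof uses a Stein kernel [20] and the representation of the score due to Nourdin, Peccati and Swan [21]. The gain of the factor $d$ comes from taking the kernel with respect to the first layer alone.

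The next theorem evaluates the optimal risk and shows that the range $N\ll nd$ cannot be enlarged.

**Theorem 4.** *Let the inputs be uniform on the sphere.*

*(a) If $d^k\ll N\ll\min(d^{k+1},nd)$ for a fixed $k\ge0$, then $R_N\to\sum_{j>k}c_j$.*

*(b) If $nd\ll N\le d^m$ for a fixed $m$, then $\liminf\mathcal E_N>0$.*

*(c) If $N\gg nd$, and either $L=1$ or $n\le\Lambda d$, then $R_N\to0$.*

The plateaus in (a) are known for kernel methods [22]. Here they hold for the best of all methods, on a teacher of finite width. By (b), the threshold is $nd$ even for deep networks with $n\gg d$, whose total number of weights is much larger.

### 3.3 Discussions about $N$ and the Assumptions

Our results do not describe the window $N\asymp nd$. Phase transitions in that window have been studied for committee machines [23] and for one hidden layer with quadratic activation [24].

The teacher is drawn from the prior, and the labels are noisy. A teacher with low-dimensional structure can be learned from far fewer samples. Within this model, Theorems 1 and 3 constrain every algorithm, including training by BP or by LinBP. Parts (b) and (c) of Theorem 2 concern networks trained to equilibrium, and we make no claim about the time needed to reach it. Centering is used only to identify the affine part of $f$ with $v\cdot x$. For one hidden layer it changes $f$ only by a scale factor and an additive constant.

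## 4 Conclusion

We have shown that a deep Bayesian network predicts like its Gaussian process until the number of samples reaches the number of first-layer weights, and that it does strictly better afterwards. For centered networks of width $O(d)$, everything learned before that point is the linear function computed by LinBP. This makes LinBP the optimal transfer attack for $d\ll N\ll nd$, with an advantage over BP that is exponential in the depth.

## Appendix A: Proof of Lemma 1

In this appendix, $O(\eta)$ denotes a random quantity whose norm is at most $C_p\eta$ in $L^p$ for every finite $p$.

**Forward pass.** Let $S(r)$ be the $2\times2$ matrix with unit diagonal and off-diagonal entry $r$. For $(g,g')\sim N(0,\Sigma)$, let $\Psi(\Sigma)$ be the second moment matrix of $(\varphi(g),\varphi(g'))$. Uniformly in $r\in[-1,1]$,
$$|\Psi(\Sigma)-S(\kappa(r))|\le C|\Sigma-S(r)|.$$
For $\Sigma$ near $S(r)$, this follows by rescaling $g,g'$ to unit variance, because $\varphi$ and $\kappa$ are Lipschitz. For other $\Sigma$, it follows from $|\Psi(\Sigma)|\le C(1+|\Sigma|)$.

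Put $\Sigma_0=S(q)$, and let $\Sigma_l$ be the Gram matrix of $h_l,h_l'$. Given the earlier layers, the pairs $(z_{l,i},z_{l,i}')$ are i.i.d. $N(0,\Sigma_{l-1})$. Hence $\Sigma_l=\Psi(\Sigma_{l-1})+O(n^{-1/2})$, and by induction
$$\Sigma_l=S(\kappa_l(q))+O(n^{-1/2}). \tag{8}$$
Convexity of $\kappa$ on $[0,1]$ gives $1-|\kappa(r)|\ge(1-\kappa(0))(1-|r|)$, and $\kappa(0)<1$. So the least eigenvalue of $S(\kappa_l(q))$ is at least $(1-|q|)/C$.

The map $\Psi$ is smooth near positive definite matrices. For $q=0$, a first-order Taylor expansion with quadratic remainder therefore gives $\mathbb E\Sigma_l=S(\kappa_l(0))+O(1/n)$ by induction. This is the last claim of the lemma.

**Masks.** Let $\psi$ have bounded variation. Let $g,g^*$ be jointly Gaussian and centered, with $\mathbb Eg^2=1$ and $\mathbb E(g-g^*)^2=\eta^2$. We claim that
$$\mathbb E|\psi(g)-\psi(g^*)|\le C_\psi\eta. \tag{9}$$
Write $g^*-g=sg+s'\zeta$, where $\zeta$ is an independent standard Gaussian and $|s|,|s'|\le\eta$. A level $c$ between $g$ and $g^*$ satisfies $|g-c|\le2\eta|g|$ or $|g-c|\le2\eta|\zeta|$. Both events have probability at most $C\eta$, because $\log|g|$ and $g$ have bounded densities. Integrating over $c$ against $|d\psi|$ proves (9).

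Couple $N(0,\Sigma)$ and $N(0,S)$ through their square roots, and use $|\Sigma^{1/2}-S^{1/2}|\le\lambda_{\min}(S)^{-1/2}|\Sigma-S|$. Then (8) and (9) give$$\frac1{n_l}\sum_i\varphi'(z_{l,i})\varphi'(z_{l,i}')=\kappa'(\kappa_{l-1}(q))+O\big((n(1-|q|))^{-1/2}\big). \tag{10}$$
The same argument in one dimension shows that the averages of $\varphi'(z_{l,i})$ and $\varphi'(z_{l,i})^2$ are $\alpha+O(n^{-1/2})$ and $\chi+O(n^{-1/2})$.

**Backward pass.** For $1\le l<L$, let $\pi_l$ be the projection onto the span of $h_l,h_l'$. With fresh standard Gaussian matrices $G_{l+1}$, set
$$W^\circ_{l+1}=W_{l+1}(I-\pi_l)+G_{l+1}\pi_l.$$
The forward passes use $W_{l+1}$ only through $W_{l+1}\pi_l$. Thus $W_2^\circ,\dots,W_L^\circ,a$ are independent and standard Gaussian, and they are independent of all pre-activations. Define $u_l^\circ,b_l^\circ$ by (4), with these weights and the original masks. Then
$$u_l-u_l^\circ=W_{l+1}^{\circ T}(b_{l+1}-b_{l+1}^\circ)+\pi_l(W_{l+1}-G_{l+1})^Tb_{l+1}.$$
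The matrix $(W_{l+1}-G_{l+1})\pi_l$ has Frobenius norm $O(\sqrt n)$. Also $b_{l+1}=Ma/\sqrt n$ for a matrix $M$ with $\|M\|_{\rm op}=O(1)$. Neither matrix involves $a$, so the last term is $O(1)$. Downward induction gives
$$u_l-u_l^\circ=O(1),\qquad b_l-b_l^\circ=O(n^{-1/2}). \tag{11}$$

Condition on the pre-activations and on $b^\circ_{l+1},b'^\circ_{l+1}$. The pairs $(u^\circ_{l,i},u'^\circ_{l,i})$ are then i.i.d. centered Gaussian, with covariance equal to the Gram matrix of those two vectors. Therefore
$$b_l^\circ\cdot b_l'^\circ=(b_{l+1}^\circ\cdot b_{l+1}'^\circ)\,\frac1{n_l}\sum_i\varphi'(z_{l,i})\varphi'(z'_{l,i})+O(n^{-1/2}).$$
Iterate, and use (10) with $\prod_l\kappa'(\kappa_{l-1}(q))=\kappa_L'(q)$. This proves the first claim. The claims on $|b_1|^2$, $b_1\cdot\tilde b_1$ and $|\tilde b_1|^2$ follow in the same way, with equal or constant masks. ∎

We record one consequence. For a fixed unit input $x$, the same decoupling with $\pi_0=xx^T$ gives
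$$(\nabla f(x),v)=(W_1^{\circ T}b_1,\,W_1^{\circ T}\tilde b_1)+O(1),\qquad x\cdot\nabla f(x)=O(1),\quad x\cdot v=O(1), \tag{12}$$
where $W_1^\circ$ is standard Gaussian and independent of $(b_1,\tilde b_1)$.

## Appendix B: Lemmas for Proving the Theorems

We use the following standard facts [25]. Let $W,\bar W$ be independent standard Gaussian vectors, and put $W^t=tW+\sqrt{1-t^2}\,\bar W$.

- *Covariance identity.* For Lipschitz $A,B$, we have $\mathrm{Cov}(A(W),B(W))=\int_0^1\mathbb E[\nabla A(W^t)\cdot\nabla B(W)]\,dt$.
- *Poincaré inequality.* For locally Lipschitz $A$, we have $\mathrm{Var}\,A(W)\le\mathbb E|\nabla A(W)|^2$.
- *Lévy's inequality.* If a subset of $S^{d-1}$ has measure at least $1/2$, the points farther than $T/\sqrt d$ from it have measure at most $Ce^{-T^2/C}$.
- *Transport and log-Sobolev inequalities.* If $\gamma=N(m,s^2I)$ and $\nu$ has mean $m_\nu$, then
$$\frac{|m_\nu-m|^2}{2s^2}\le\mathrm{KL}(\nu\|\gamma)\le\frac{s^2}2\,\mathbb E_\nu\Big|\nabla\log\frac{d\nu}{d\gamma}\Big|^2. \tag{13}$$

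Write $r(x)=f(x)-v\cdot x$, and let $\nabla_S$ be the gradient along the sphere.

**Lemma 2.** *(a) Let $g$ be a random function with bounded $\mathbb E\|g\|^2$. Suppose that $\mathbb Eg(x)g(x')$ is a continuous function of $q=x\cdot x'$ that converges to $\sum_k\gamma_kq^k$ for $|q|<1$. Then $\mathbb E\|\Pi_kg\|^2\to\gamma_k$.*

*(b) We have $\mathbb E\|\Pi_kf\|^2\to c_k$. If $\varphi$ is centered, then $\mathbb E\|\Pi_{\le1}r\|^2\to0$.*

*(c) If $\mathbb E\|g\|^2\to0$ and $\mathbb E\|\Pi_kg\|^2\le4\,\mathbb E\|\Pi_kf\|^2$ for all $k\ge2$, then $\mathbb E\|\nabla_Sg\|^2=o(d)$.*

*Proof.* (a) Put $w_k=\mathbb E\|\Pi_kg\|^2$. Then $\mathbb Eg(x)g(x')=\sum_kw_kQ_k(q)$, where $Q_k$ is the normalized Gegenbauer polynomial. Laplace's formula states that $Q_k(q)=\mathbb E(q+i\sqrt{1-q^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform point on $S^{d-2}$. Since $\zeta\to0$ in probability, $\sup_k|Q_k(q)-q^k|\to0$ for $|q|<1$. So the power series $\sum_kw_kq^k$, whose coefficients are bounded, converge pointwise. They therefore converge coefficientwise.

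(b) We have $\mathbb Ef(x)f(x')=\mathbb E\,h_L\cdot h_L'\to\kappa_L(q)$. Gaussian integration by parts in $W_1$ gives $\mathbb E[f(x)\,v\cdot x']=q\,\mathbb E\,b_1\cdot\tilde b_1$. Also $\mathbb E(v\cdot x)(v\cdot x')=q\,\mathbb E|\tilde b_1|^2$. By Lemma 1, $\mathbb Er(x)r(x')\to\kappa_L(q)-\rho^Lq$. If $\varphi$ is centered, then $c_0=0$ and $c_1=\rho^L$. Now apply (a).

(c) Let $w_k=\mathbb E\|\Pi_kf\|^2$ and $\lambda_k=k(k+d-2)/d$. By (12) and Lemma 1,
$$\sum_k\lambda_kw_k=\frac{\mathbb E\|\nabla_Sf\|^2}{d}\to\chi^L=\sum_kkc_k.$$
Since $\lambda_kw_k\to kc_k$ for each $k$, we get $\sum_{k>J}\lambda_kw_k\to\sum_{k>J}kc_k$ for each $J$. For $J\ge1$,
$$\frac{\mathbb E\|\nabla_Sg\|^2}{d}\le\lambda_J\,\mathbb E\|g\|^2+4\sum_{k>J}\lambda_kw_k.$$
Take the limit, and then let $J\to\infty$. ∎

The next lemma is a version of the local linearity proved in [10], [11].

**Lemma 3.** *Let $n\le\Lambda d$, and fix a unit vector $x$ and a number $T>0$. In probability, uniformly over $|\delta|\le T/\sqrt d$,*
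$$|\nabla f(x+\delta)-\nabla f(x)|=o(\sqrt d),\qquad f(x+\delta)-f(x)=\nabla f(x)\cdot\delta+o(1).$$

*Proof.* With probability tending to one, $\|W_1\|_{\rm op}\le C\sqrt d$ and the other layers have norm at most $C\sqrt n$. On this event $|z_l(x+\delta)-z_l(x)|\le CT$ for all $l$ and $\delta$.

Run (4) with masks $m_l$ of either of two kinds: the masks at $x+\delta$, or the difference quotients of $\varphi$ between $z_l(x)$ and $z_l(x+\delta)$. Call the result $b_1^m$. The first kind gives $W_1^Tb_1^m=\nabla f(x+\delta)$. The second gives $\delta\cdot W_1^Tb_1^m=f(x+\delta)-f(x)$ exactly. It suffices to show that $|b_1^m-b_1|\to0$ uniformly.

Let $\omega_\eta(z)$ be the oscillation of $\varphi'$ on $[z-\eta,z+\eta]$. At most $CT^2/\eta^2$ coordinates of $z_l$ move by more than $\eta$. Hence
$$\frac{|(m_l-\varphi'(z_l))\odot u_l|^2}{n}\le\frac Cn\Big(\sum_i(u^\circ_{l,i})^2\omega_\eta(z_{l,i})+\frac{T^2}{\eta^2}\max_i(u^\circ_{l,i})^2+|u_l-u_l^\circ|^2\Big).$$
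The right side does not depend on $\delta$. Its last two terms contribute $o(1)$, by the conditional Gaussianity of $u_l^\circ$ and by (11). The first contributes at most $C\eta+o(1)$ in expectation, by (8) and $\int\omega_\eta\le C\eta$. Let $\eta\to0$ slowly. We conclude by downward induction from
$$\sqrt{n_l}\,(b_l^m-b_l)=m_l\odot W_{l+1}^T(b^m_{l+1}-b_{l+1})+(m_l-\varphi'(z_l))\odot u_l.\qquad∎$$

**Lemma 4.** *Let $U$ be independent of $D_N$ given the teacher $\theta$, and suppose that $I(\theta;U)\ll N$. For any deterministic orthogonal projection $\Pi$ of $L^2$,*
$$\mathbb E\|\Pi\bar f_N\|^2\ge\mathbb E\|\Pi\,\mathbb E[f\mid U]\|^2-o(1).$$

*Proof.* The chain rule gives $\sum_{j<N}I(U;y_{j+1}\mid D_j,x_{j+1})\le I(\theta;U)$. So some term, with index $j$ say, is $o(1)$. Let $\nu$ be the law of $y_{j+1}$ given $(D_j,x_{j+1})$, and let $\nu'$ be its law given $(D_j,x_{j+1},U)$. By Pinsker's inequality, $\mathbb E\,\mathrm{TV}(\nu,\nu')^2\to0$. Moreover,
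$$(m_\nu-m_{\nu'})^2\le2\,\mathrm{TV}(\nu,\nu')\int y^2\,d(\nu+\nu').$$
Since $\mathbb Ey_{j+1}^4\le C$, the Cauchy–Schwarz inequality gives $\mathbb E\|\mathbb E[f\mid D_j,U]-\bar f_j\|^2\to0$. By Jensen's inequality, $\mathbb E\|\Pi\,\mathbb E[f\mid\cdot\,]\|^2$ increases with the conditioning. Apply this from $U$ to $(D_j,U)$ and from $D_j$ to $D_N$. ∎

Finally, let $Z_k$ be the reproducing kernel of the polynomials of degree at most $k$ on the sphere, so that $\|Z_k(x,\cdot)\|^2\le Cd^k$. Given $f$, the estimator $N^{-1}\sum_iy_iZ_k(x_i,\cdot)$ is an average of i.i.d. terms with mean $\Pi_{\le k}f$. Thus
$$\mathbb E\Big\|\frac1N\sum_iy_iZ_k(x_i,\cdot)-\Pi_{\le k}f\Big\|^2\le\frac{Cd^k}N. \tag{14}$$

## Appendix C: Proof of Theorem 1

Put $g=\Pi_{>k}\mathbb E[f\mid U]$ and $\mathcal I=I(\theta;U)$. Let $\bar W$ be a copy of $W_1$ independent of everything else. For $s\in[0,\pi/2]$, set
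$$V_s=W_1\cos s+\bar W\sin s,\qquad \dot V_s=-W_1\sin s+\bar W\cos s.$$
For each $s$, the three objects $V_s,\dot V_s,\mathcal U$ are independent and standard Gaussian.

Let $f^s$ be the network with first layer $V_s$, and let $b_1^s(x)$ be its backward vector. Let $J_s$ be the linear map that sends a matrix $M$ to the projection under $\Pi_{>k}$ of the function $x\mapsto b_1^s(x)^TMx$.

Given $(U,\mathcal U)$, the mean of $f^{\pi/2}$ is constant on the sphere, so it is orthogonal to $g$. Therefore
$$\mathbb E\|g\|^2=\mathbb E\langle g,f^0-f^{\pi/2}\rangle=-\int_0^{\pi/2}\mathbb E\langle g,J_sM_s\rangle\,ds,\qquad M_s=\mathbb E[\dot V_s\mid V_s,\mathcal U,U].$$
By the Cauchy–Schwarz inequality, $\mathbb E\|g\|^2\le(\pi^2/4)\sup_s\mathbb E\|J_sM_s\|^2$.

Regard $M_s$ as a vector, and put $B_s=\mathbb E[M_sM_s^T\mid V_s,\mathcal U]$. Jensen's inequality gives $0\preceq B_s\preceq I$. By (13),
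$$\mathbb E|B_s|^2\le\mathbb E\,\mathrm{tr}B_s=\mathbb E|M_s|^2\le2I(\dot V_s;U\mid V_s,\mathcal U)\le2\mathcal I.$$
Since $J_s$ is determined by $(V_s,\mathcal U)$,
$$\mathbb E\|J_sM_s\|^2=\mathbb E\,\mathrm{tr}(J_s^*J_sB_s)\le\big(2\mathcal I\;\mathbb E\|J_sJ_s^*\|_{\rm HS}^2\big)^{1/2}.$$

Write $q=x\cdot x'$. The operator $J_sJ_s^*$ is the compression by $\Pi_{>k}$ of the integral operator with kernel $q\,b_1^s(x)\cdot b_1^s(x')$. Let $T_k$ be the Taylor polynomial of degree $k$ of $q\kappa_L'(q)$. The compression annihilates the kernel $T_k(q)$, so we may subtract it. For fixed $x,x'$,
$$\mathbb E\big(q\,b_1^s(x)\cdot b_1^s(x')-T_k(q)\big)^2\le C\Big(\frac{q^2}n+q^{2k+2}\Big).$$
For $|q|\le1/2$ this follows from Lemma 1. For $|q|>1/2$ it holds because the left side is bounded. Averaging over $x,x'$ gives
$$\mathbb E\|J_sJ_s^*\|_{\rm HS}^2\le C\Big(\frac1{nd}+\frac1{d^{k+1}}\Big).\qquad∎$$

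## Appendix D: Proof of Theorem 2

**Part (a).** By Lemma 3, it suffices to show that $\mathbb E(\nabla r(x)\cdot\delta)^2\to0$.

First let $U'$ be any variable with $I(\theta;U')\ll nd$. Since $n\le\Lambda d$, Theorem 1 with $k=1$ and Lemma 2(b) give $\mathbb E\|\mathbb E[r\mid U']\|^2\to0$. By Jensen's inequality, Lemma 2(c) applies to $\mathbb E[r\mid U']$. Hence
$$\mathbb E\big\|\mathbb E[\nabla_Sr\mid U']\big\|^2=o(d). \tag{15}$$

Let $\theta'$ be a copy of $\theta$ that is conditionally independent of it given $U$. Let $r'$ be its residual, and put
$$A(x)=\frac{\nabla r(x)\cdot\nabla r'(x)}d.$$
Both networks follow the prior, so $A(x)$ has bounded moments by (12). Let $\bar A$ be the average of $A$ over the sphere.

Take $U'=(U,\theta',\mathrm{sign}\,\bar A)$, for which $I(\theta;U')\le I(\theta;U)+\log3$. Both $\mathrm{sign}\,\bar A$ and $r'$ are determined by $U'$, and the radial derivatives are negligible by (12). So (15) gives $\mathbb E|\bar A|\to0$.

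Next, let $m$ be a median of $A$ on the sphere, and fix $T$. By Lemma 3, $A$ varies by $o(1)$ within distance $T/\sqrt d$ of $x$, in probability. By Lévy's inequality, except with probability $Ce^{-T^2/C}$, this neighborhood meets both $\{A\le m\}$ and $\{A\ge m\}$. Letting $T\to\infty$ shows that $A(x)-m\to0$ in probability. The moment bounds then give $A(x)-\bar A\to0$ in $L^2$, and hence $\mathbb EA(x)^2\to0$.

Since $\delta$ is a function of $(U,x)$, we conclude that
$$\mathbb E(\nabla r(x)\cdot\delta)^2\le\frac{\epsilon^2}d\,\mathbb E\Big|\mathbb E[\nabla r(x)\nabla r(x)^T\mid U,x]\Big|\le\epsilon^2\big(\mathbb EA(x)^2\big)^{1/2}\to0.$$

**Part (b).** Each of $(\theta_s,D_N)$ and $(\theta_t,D_N)$ has the joint law of the teacher and its data. Let $U$ consist of $D_N$, $\theta_s$ and the adversary's own randomness. Conditional independence and the Gaussian channel bound give
$$I(\theta_t;U)=I(\theta_t;D_N)\le\frac N2\log\Big(1+\frac{\mathbb Ef(x)^2}{\sigma^2}\Big)\ll nd.$$
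By (a), the output changes by $v_t\cdot\delta+o(1)$. By (14) with $k=1$ and Lemma 2(b), the functions $v_s\cdot x$ and $v_t\cdot x$ are both within $o(1)$ of the same estimator in mean square. Hence $\mathbb E|v_s-v_t|^2=o(d)$, which proves (b).

**Part (c).** By Theorem 4(c), which is proved independently in Appendix F, $\mathbb E\|f_s-f_t\|^2=2R_N\to0$. Lemma 2(c) and (12) give $\mathbb E|\nabla f_s(x)-\nabla f_t(x)|^2=o(d)$. Now apply Lemma 3 to the target.

**The table.** The source follows the prior. By (12) and Lemma 1, the empirical law of the $d$ coordinate pairs of $(\nabla f_s(x),v_s)$ converges, together with its second moments, to
$$N\left(0,\begin{pmatrix}\chi^L&\rho^L\\ \rho^L&\rho^L\end{pmatrix}\right).$$
Let $g$ and $w$ each be one of these two vectors, and let $\delta$ be the step along $g$. In the stated units, $w\cdot\delta$ converges to the limiting covariance of the coordinates of $g$ and $w$, divided by the limiting standard deviation of those of $g$. By (b) and (c), the output changes by $w\cdot\delta+o(1)$, with $w=v_s$ and $w=\nabla f_s(x)$ respectively. The best $\delta$ is therefore the step along $w$.

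For PGD, let $\delta_{\rm BP}$ be the single BP step. By Lemma 3, every gradient that PGD uses is $\nabla f_s(x)+o(\sqrt d)$. The limiting coordinate law has no atom at zero, so only $o(d)$ signs differ. Each update is thus a nonnegative multiple of $\delta_{\rm BP}$, up to an error of norm $o(d^{-1/2})$. Projection onto either budget set is 1-Lipschitz, and it maps the ray through $\delta_{\rm BP}$ to the segment $[0,\delta_{\rm BP}]$. So PGD ends within $o(d^{-1/2})$ of that segment. ∎

## Appendix E: Proof of Theorem 3

**A Stein kernel.** The conditional mean $\mu=\mathbb E[f(x)\mid\mathcal U]$ is the same for all unit vectors $x$. Lemma 1 with $q=0$ gives $\mathbb E\mu^2\le c_0+C/n$.

Put $q_{ij}=x_i\cdot x_j$. Write $b(z)$ for the vector $b_1$ obtained from the first pre-activation $z$, and define
$$\tau_{ij}=q_{ij}\int_0^1b(W_1^tx_i)\cdot b(W_1x_j)\,dt.$$
Apply the covariance identity in $W_1$, conditionally on $\mathcal U$ and $\xi$. For smooth compactly supported $g:\mathbb R^N\to\mathbb R$, it gives
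$$\mathbb E[(f(x_i)-\mu)\,g(y)]=\sum_j\mathbb E[\tau_{ij}\,\partial_jg(y)]. \tag{16}$$
It also shows that the vector $(f(x_i)-\mu)_i$ has covariance $\mathbb E\tau$.

Let $K^0=K-c_0\mathbf 1\mathbf 1^T$, which is positive semidefinite. The vectors $W_1^tx_i$ and $W_1x_j$ have correlation $tq_{ij}$, and $q_{ij}\int_0^1\kappa_L'(tq_{ij})\,dt=K^0_{ij}$. Lemma 1 and Minkowski's inequality give
$$\big(\mathbb E(\tau_{ij}-K^0_{ij})^2\big)^{1/2}\le\frac{C|q_{ij}|}{\sqrt n}\int_0^1\frac{dt}{\sqrt{1-t}}.$$
Therefore
$$\Delta^2:=\mathbb E|\tau-K^0|^2\le\frac Cn\sum_{i,j}q_{ij}^2. \tag{17}$$

**The two scores.** Put $\Sigma=K^0+\sigma^2I$ and $e=(\tau-K^0)\xi/\sigma$. Since $\tau$ is independent of $\xi$, we have $\mathbb E|e|^2=\Delta^2/\sigma^2$. By (16) and integration by parts in $\xi$,
$$\mathbb E[(y-\mu\mathbf 1)g(y)]=\mathbb E[(\tau+\sigma^2I)\nabla g(y)]=\Sigma\,\mathbb E\nabla g(y)+\mathbb E[e\,g(y)].$$
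The density $p$ is smooth and positive, and $\mathbb E\nabla g(y)=-\mathbb E[g(y)\nabla\log p(y)]$. Hence
$$\nabla\log p(y)=-\Sigma^{-1}\big(y-\mathbb E[\mu\mathbf 1+e\mid y]\big).$$
On the other hand, the Sherman–Morrison formula gives
$$\nabla\log p_G(y)=-\Sigma^{-1}(y-\hat\mu\mathbf 1),\qquad\hat\mu=\frac{c_0\mathbf 1^T\Sigma^{-1}y}{1+c_0A},\qquad A=\mathbf 1^T\Sigma^{-1}\mathbf 1.$$
Subtracting, and using $\Sigma\succeq\sigma^2I$, we obtain
$$\mathbb E\Big|\nabla\log\frac p{p_G}\Big|^2\le\frac{2\Delta^2}{\sigma^6}+\frac{2A}{\sigma^2}\,\mathbb E(\mu-\hat\mu)^2. \tag{18}$$

**The constant term.** We have
$$\mu-\hat\mu=\frac{\mu-c_0\mathbf 1^T\Sigma^{-1}(y-\mu\mathbf 1)}{1+c_0A}.$$
The centered vector $y-\mu\mathbf 1$ has covariance $\Sigma+\mathbb E(\tau-K^0)\preceq(1+\Delta/\sigma^2)\Sigma$. Also $A\le N/\sigma^2$. So
$$A\,\mathbb E(\mu-\hat\mu)^2\le\frac{2A(c_0+C/n)+2c_0^2A^2(1+\Delta/\sigma^2)}{(1+c_0A)^2}\le C\Big(1+\frac Nn+\Delta\Big).$$
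Since $N\le\sum_{i,j}q_{ij}^2$, this bound together with (17) and (18) proves (6).

**Prediction.** Apply (6) to $N+1$ i.i.d. inputs, the last being the test input. Then
$$\mathbb E\sum_{i,j}q_{ij}^2=(N+1)\Big(1+\frac N{d_*}\Big).$$
By exchangeability, the $N+1$ coordinates of the gradient contribute equally. Thus
$$\mathbb E\Big(\partial_{N+1}\log\frac p{p_G}\Big)^2\le C\Big(\frac1{N+1}+\frac1n+\frac N{nd_*}\Big).$$
This partial derivative is unchanged when $p$ and $p_G$ are replaced by the conditional densities of $y_{N+1}$. The conditional law under $p_G$ is Gaussian, with mean $\hat f_N(x)$ and variance at most $1+\sigma^2$. The conditional law under $p$ has mean $\bar f_N(x)$. The two inequalities in (13) now give (7). ∎

## Appendix F: Proof of Theorem 4

Let $\mathcal V$ be the span of the functions $x\mapsto\kappa_L(x\cdot x_i)$. It contains $\hat f_N$, has dimension at most $N$, and is independent of $f$. By rotation invariance, the covariance operator of $f$ acts on harmonics of degree $j$ as the scalar $\mathbb E\|\Pi_jf\|^2/\mathrm{rank}\,\Pi_j$. For all $j\ge k$, this scalar is at most $Cd^{-k}$.

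**Part (a).** The upper bound follows from (14) and Lemma 2(b). For the lower bound,
$$R_N+\mathcal E_N\ge\mathbb E\,\mathrm{dist}(f,\mathcal V)^2\ge\mathbb E\|f\|^2-\mathbb E\|\Pi_{\le k}f\|^2-\frac{CN}{d^{k+1}}\to\sum_{j>k}c_j,$$
and $\mathcal E_N\to0$ by Theorem 3.

**Part (b).** Let $V=\frac12W_1+\frac{\sqrt3}2\bar W$ and $\beta=\tilde u_1+\zeta$, where $\bar W$ and $\zeta$ are fresh and standard Gaussian. Put $U=(V,\beta)$. The Gaussian channel bound gives
$$I(\theta;U)\le\frac{n_1d}2\log\frac43+\frac12\mathbb E|\tilde u_1|^2\le Cnd\ll N.$$

Consider the function $g(x)=\beta\cdot\varphi(Vx)/\sqrt{n_1}$, which is determined by $U$. Its covariance is $(1+\rho^{L-1})\kappa(q)$. To compute its covariance with $f$, set $\ell_1=\varphi(Vx')/\sqrt{n_1}$ and $\ell_{l+1}=\alpha W_{l+1}\ell_l/\sqrt{n_{l+1}}$. Then $\tilde u_1\cdot\ell_1=a\cdot\ell_L$, so $\mathbb Ef(x)g(x')=\mathbb E\,h_L\cdot\ell_L$. As in the forward pass of Appendix A, and by Gaussian integration by parts, we have in $L^2$
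$$h_1\cdot\ell_1\to\kappa(q/2),\qquad h_{l+1}\cdot\ell_{l+1}=\rho\,h_l\cdot\ell_l+o(1).$$
Thus $\mathbb Ef(x)g(x')\to\rho^{L-1}\kappa(q/2)$.

A Lipschitz function that is not affine is not a polynomial. So $\kappa$ has a positive Taylor coefficient of some degree $k>m$. Lemma 2(a), applied to $f+g$ and $f-g$, shows that $\mathbb E\langle\Pi_kf,g\rangle$ has a positive limit. Since $g$ is determined by $U$ and $\mathbb E\|g\|^2$ is bounded, $\liminf\mathbb E\|\Pi_k\mathbb E[f\mid U]\|^2>0$. By Lemma 4, $\liminf\mathbb E\|\Pi_k\bar f_N\|^2>0$.

Let $P$ be the projection onto $\Pi_k\mathcal V$. It is determined by the training inputs, so
$$\mathbb E\|P\bar f_N\|^2\le\mathbb E\|Pf\|^2\le CNd^{-k}\to0.$$
Since $\Pi_k\hat f_N$ lies in the range of $P$, we have
$$\mathcal E_N\ge\mathbb E\|\Pi_k\bar f_N\|^2-\mathbb E\|P\bar f_N\|^2,$$
which proves (b).

**Part (c).** Here the network has at most $Cnd$ weights. Fix $t<1$ and let $U=t\theta+\sqrt{1-t^2}\,\bar\theta$, where $\bar\theta$ is an independent copy of $\theta$. Then $I(\theta;U)\le Cnd\log\frac1{1-t^2}\ll N$. The Poincaré inequality, applied conditionally on $U$, gives
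$$\mathbb E\|f-\mathbb E[f\mid U]\|^2\le(1-t^2)\sum_{l=1}^{L+1}\mathbb E\,|b_l|^2|h_{l-1}|^2\le C(1-t^2).$$
Lemma 4 with $\Pi=I$ gives $R_N\le C(1-t^2)+o(1)$. Let $t\to1$. ∎
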